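\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\wt}{\widetilde{w}}

\title{An Elementary Proof of a Corrected Error Bound\\
for High-Dimensional Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear mixed models (LMMs) with many covariates can be fitted quickly after compression by the subsampled randomized Hadamard transform. The main theorem of Tan, Roche, Zhou, and Mukherjee bounds the error that this causes in the fixed-effects coefficients. We show that the theorem is false as stated: on an explicit instance, its inequality fails for every draw of the transform. We then prove it with two corrections, neither of which can be omitted. The last matrix-vector product of the estimator must use the uncompressed covariates, and the failure probability is $3/r$, where $r$ is the rank parameter of the algorithm. This equals the stated $3/n$ for the default choice $r=n$. The sketch size is unchanged and the error bound is stronger than the stated one. The proof is self-contained. It needs a Gaussian integral, a scalar differential inequality, an induction over the sampled rows, and the subtraction of two linear systems.
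\end{abstract}

\section{Introduction}

Linear mixed models (LMMs) are a standard tool for regression with dependent observations \cite{Laird82}. When the number $p$ of covariates far exceeds the number $n$ of observations, most of the cost of fitting one goes into an $n\times n$ kernel matrix. The subsampled randomized Hadamard transform (SRHT) was used to reduce this cost for ridge regression in \cite{Lu13}, and for LMMs by Tan, Roche, Zhou, and Mukherjee \cite{Tan18}. The main result of the latter paper, its Theorem~1, asserts a relative error bound for the full vector of $p$ fixed-effects coefficients.

That statement cannot be proved, because it is false. The argument in \cite{Tan18} inverts $\Pi^\top\Pi$, where $\Pi$ is the SRHT, and this matrix is singular whenever $\Pi$ reduces the dimension. The estimator is confined to a random low-dimensional subspace, which is typically far from the target. Zhang, Mahdavi, Jin, Yang, and Zhu \cite{Zhang13} had identified this obstruction for Gaussian sketches. They also gave the remedy that we adopt, which is to combine the sketched dual solution with the original covariates, and they proved a relative error bound of $\epsilon/(1-\epsilon)$ for it. Related bounds for sketched ridge regression appear in \cite{Chen15,Chowdhury18}.

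The simplest existing route that we know to a corrected theorem combines such a deterministic bound with Tropp's analysis of the SRHT \cite{Tropp11}, from which \cite{Tan18} quotes its two lemmas. Nearly all of the difficulty is in those lemmas. They rest on concentration for convex functions of random signs \cite{Ledoux96}, on a comparison between sampling with and without replacement \cite{Hoeffding63,Gross10}, and on the matrix Chernoff bound. The last is in turn derived from Lieb's concavity theorem \cite{Lieb73}, or from the Golden--Thompson inequality as in \cite{Ahlswede02,Oliveira10}.

Two observations let us do without the comparison and the matrix inequalities. First, along a rank-one direction of norm at most one, the trace exponential satisfies the scalar inequality $F''\le F'$. Second, when the rows are drawn one at a time, their dependence contributes a single extra term, and this term has a favorable sign. For the random signs we use the Gaussian integral of Hsu, Kakade, and Zhang \cite{Hsu12}.

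\paragraph{Contribution}
We disprove Theorem~1 of \cite{Tan18} and prove the corrected statement from first principles, for the same sketch size. The corrected estimator and the content of our two lemmas are known from the works above. The simplification is in the proof, chiefly that of Lemma~\ref{lem:sampling}, which we have not seen elsewhere. Table~\ref{tbl:tools} compares the ingredients. We also give upper and lower bounds on the error of the uncorrected estimator, and a range of parameters in which it does satisfy the stated inequality.

\begin{table}[tb]
\caption{Ingredients of the proof of the corrected theorem.}
\label{tbl:tools}
\begin{center}
\small
\begin{tabular}{l|l|l}
\hline
Step & \cite{Tropp11} with \cite{Zhang13} & This work\\ \hline
Row norms & Convex concentration & A Gaussian integral, as in \cite{Hsu12}\\
Noncommuting summands & Lieb's concavity theorem & The inequality $F''\le F'$\\
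Dependent draws & Hoeffding's comparison & Monotonicity of the exponential\\
Coefficient error & Conjugate duality and an SVD & Subtracting two linear systems\\ \hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\kappa(\cdot)$ for the condition number, $\lambda_{\min}(\cdot)$ for the least eigenvalue, and $\dagger$ for the pseudoinverse. The semidefinite order is $\preceq$. The standard basis vectors are $e_j$, and $\one$ is the all-ones vector. A Rademacher vector has independent uniform $\pm1$ entries. Logarithms are natural.

\paragraph{Organization}
Section~\ref{sec:lmm} recalls the model. Section~\ref{sec:est} defines the estimators and records the claim of \cite{Tan18}. Section~\ref{sec:guarantees} contains the corrected theorem and its proof. Section~\ref{sec:counter} shows that both corrections are needed, and Section~\ref{sec:concl} concludes.

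\section{Linear Mixed Models}
\label{sec:lmm}

Let $y\in\R^n$ be the response and $X\in\R^{n\times p}$ the matrix of covariates. In an LMM, $y$ is normal with mean $X\beta+c\one$ and a positive definite covariance $V=Z\Lambda Z^\top+\sigma^2I$, which accounts for the random effects and the noise. The fixed effects are regularized by a prior $\beta\sim\mathcal N(0,\Phi)$ with $\Phi$ positive definite. After the intercept $c$ is eliminated, the exact estimator is
\begin{equation}
\label{eq:exact}
\bh=\left(X^\top\Omega X+\Phi^{-1}\right)^{-1}X^\top\Omega y,
\qquad
\Omega\coloneqq V^{-1}-\frac{V^{-1}\one\one^\top V^{-1}}{\one^\top V^{-1}\one}.
\end{equation}
The matrix $\Omega$ is written $V^{-1}L$ in \cite{Tan18}. It is positive semidefinite by the Cauchy--Schwarz inequality, and our guarantees use nothing else about it. As in the proof given in \cite{Tan18}, the exact and approximate estimators are compared at the same value of $V$.

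\section{Approximate Estimators}
\label{sec:est}

In this section, we describe the sketch and the two ways of recovering coefficients from it.

\subsection{The sketch}

Fix $0<\epsilon<1$ and an integer $r\ge\max\{2,\rank X\}$. Algorithm~1 of \cite{Tan18} takes $r=\rank X$ if the rank is known and $r=n$ otherwise. Put
\[
p'\coloneqq2^{\lceil\log_2p\rceil},\qquad
b\coloneqq\sqrt r+\sqrt{8\log(rp')},\qquad
s_\epsilon\coloneqq\frac{6b^2\log r}{\epsilon^2},
\]
and let $s$ be an integer with $s_\epsilon\le s\le p'$. These restrictions exclude only cases in which the algorithm is undefined, since it would sample either no rows or more rows than exist. They give $4r<s\le p'<2p$, so $r<p$.

Let $W_{p'}$ be the Walsh--Hadamard matrix, given by $W_1=1$ and
$W_{2k}=\left[\begin{smallmatrix}W_k&W_k\\W_k&-W_k\end{smallmatrix}\right]$.
Let $D$ be a diagonal matrix whose diagonal is a Rademacher vector, and let $\xi_j\in\R^p$ consist of the first $p$ entries of row $j$ of $W_{p'}D$. Discarding the other entries is equivalent to the zero padding in \cite{Tan18}. Each $\xi_j$ is a Rademacher vector, and $\sum_j\xi_j\xi_j^\top=p'I$.

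The SRHT $\Pi\in\R^{s\times p}$ has the rows $\xi_j^\top/\sqrt s$, for $s$ indices $j$ drawn uniformly without replacement and independently of $D$. Since the rows of $W_{p'}D$ are orthogonal,
\begin{equation}
\label{eq:rows}
\Pi\Pi^\top\preceq(p'/s)I,\qquad\text{with equality if }p=p'.
\end{equation}

\subsection{Fixed-effects coefficients}

The compressed covariates and the sketched dual solution are
\[
A\coloneqq X\sqrt\Phi\,\Pi^\top,\qquad
\alpha\coloneqq\Omega\left(I+AA^\top\Omega\right)^{-1}y.
\]
The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. The estimator of \cite{Tan18} and its correction are, respectively,
\begin{equation}
\label{eq:approx}
\bh'\coloneqq\sqrt\Phi\,\Pi^\top A^\top\alpha
\qquad\text{and}\qquad
\bt\coloneqq\Phi X^\top\alpha.
\end{equation}
The second is the dual recovery of \cite{Zhang13}. It requires one more pass over $X$. For diagonal $\Phi$ this takes $O(np)$ time, within the $O(np\log p)$ already spent on forming $A$.

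Theorem~1 of \cite{Tan18} claims that, with probability at least $1-3/n$,
\begin{equation}
\label{eq:claim}
\|\bh-\bh'\|\le\eta\,\|\bh\|,
\qquad
\eta\coloneqq\frac{\epsilon}{1-\epsilon}\cdot
\frac{\|\Phi^{-1}\|_2\,\kappa(\Gamma)}
{\frac{\|\Phi\|_2^{-1}}{1+\sqrt{2/3}\,\epsilon}+\lambda_{\min}(X^\top V^{-1}X)},
\end{equation}
where $\Gamma\coloneqq\Phi^{-1}+X^\top V^{-1}X$. Since $\rank X\le r<p$, the least eigenvalue in the denominator is zero. The bound therefore coincides with the looser form also given in that theorem:
\begin{equation}
\label{eq:eta}
\eta=\frac{\epsilon\,(1+\sqrt{2/3}\,\epsilon)}{1-\epsilon}\,\kappa(\Phi)\,\kappa(\Gamma).
\end{equation}

\section{Theoretical Guarantees}
\label{sec:guarantees}

In this section, we prove the corrected theorem and then return to the original estimator. Throughout, $X$ and $\Phi$ are fixed, and $\epsilon$, $r$, and $s$ are as in Section~\ref{sec:est}.

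\begin{theorem}[Corrected fixed-effects norm error]
\label{thm:main}
With probability at least $1-3/r$, for all $y$ and all positive definite $V$ simultaneously, the estimators in \eqref{eq:exact} and \eqref{eq:approx} satisfy
\begin{equation}
\label{eq:main}
\|\bh-\bt\|\le\frac{\epsilon}{1-\epsilon}\sqrt{\kappa(\Phi)}\,\|\bh\|\le\eta\,\|\bh\|.
\end{equation}
The probability is at least $1-3/n$ if $r=n$, and also if $r<n\le p$ and $s\ge6b^2\epsilon^{-2}\log n$.
\end{theorem}

We need one lemma for the random signs and one for the random rows. The proof of the first follows \cite{Hsu12}.

\begin{lemma}
\label{lem:signs}
Let $U\in\R^{p\times r}$ have orthonormal columns and let $\xi\in\R^p$ be a Rademacher vector. For every $a>0$, we have $\Pr\left(\|U^\top\xi\|>\sqrt r+a\right)\le e^{-a^2/2}$.
\end{lemma}

\begin{proof}
Let $z\sim\mathcal N(0,I_r)$ be independent of $\xi$, and let $0<t<1$. Using $\cosh x\le e^{x^2/2}$ and $\|Uz\|=\|z\|$,
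\[
\E\,e^{t\|U^\top\xi\|^2/2}=\E\,e^{\sqrt t\,\xi^\top Uz}\le\E\,e^{t\|z\|^2/2}=(1-t)^{-r/2}.
\]
With $t=1-r/(\sqrt r+a)^2$, Markov's inequality bounds the probability by
$(1+a/\sqrt r)^r\,e^{-a\sqrt r-a^2/2}\le e^{-a^2/2}$.
\end{proof}

\begin{lemma}
\label{lem:sampling}
Let $u_1,\dots,u_N\in\R^r$ satisfy $\|u_j\|\le1$ and $\sum_ju_ju_j^\top=N\mu I$. Draw indices uniformly without replacement, and let $M_k$ be the sum of $u_ju_j^\top$ over the first $k$ draws. For all $\theta\in\R$ and $0\le k\le N$,
\[
\E\tr e^{\theta M_k}\le r\exp\left(k\mu(e^\theta-1)\right).
\]
\end{lemma}

\begin{proof}
We first bound the effect of one summand. For a symmetric $C$ and $\|u\|\le1$, let $F(t)=\tr e^{C+tuu^\top}$. Let $\lambda_i$ be the eigenvalues of $C+tuu^\top$, and let $c_i$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis. Differentiating the power series term by term gives
\[
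F'(t)=u^\top e^{C+tuu^\top}u=\sum_ic_i^2e^{\lambda_i},
\qquad
F''(t)=\sum_{i,j}c_i^2c_j^2\,\frac{e^{\lambda_i}-e^{\lambda_j}}{\lambda_i-\lambda_j},
\]
where the quotient is $e^{\lambda_i}$ if $\lambda_i=\lambda_j$. The quotient is the average of $e^x$ between $\lambda_i$ and $\lambda_j$, so by convexity it is at most $(e^{\lambda_i}+e^{\lambda_j})/2$. Hence $F''\le\|u\|^2F'\le F'$, that is, $e^{-t}F'(t)$ is nonincreasing. Thus $F'(t)\le e^tF'(0)$ for $t\ge0$, and the reverse holds for $t\le0$. Integrating from $0$ to $\theta$ gives, for either sign of $\theta$,
\begin{equation}
\label{eq:rank-one}
\tr e^{C+\theta uu^\top}\le\tr e^C+g\,u^\top e^Cu,\qquad g\coloneqq e^\theta-1.
\end{equation}

Now put $f_k=\E\tr e^{\theta M_k}$ and $\Delta_k=M_k-k\mu I$, so that $f_0=r$ and $\E\Delta_k=0$. Given the first $k<N$ draws, the next summand has mean $(N\mu I-M_k)/(N-k)=\mu I-\Delta_k/(N-k)$. By \eqref{eq:rank-one} with $C=\theta M_k$,
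\[
f_{k+1}\le(1+g\mu)f_k-\frac{g\,\E\tr\left(\Delta_ke^{\theta M_k}\right)}{N-k}.
\]
Since $g$ and $\theta$ have the same sign, $x\mapsto ge^{\theta x}$ is nondecreasing, and so $(x-k\mu)\,ge^{\theta x}\ge(x-k\mu)\,ge^{\theta k\mu}$ for all real $x$. Summing over the eigenvalues of $M_k$ and taking expectations,
\[
g\,\E\tr\left(\Delta_ke^{\theta M_k}\right)\ge ge^{\theta k\mu}\,\E\tr\Delta_k=0.
\]
Therefore $f_{k+1}\le(1+g\mu)f_k\le e^{g\mu}f_k$, and the lemma follows by induction.
\end{proof}

For a unit vector $u$, inequality \eqref{eq:rank-one} is the rank-one case of the Golden--Thompson inequality. The use of the trace exponential is due to Ahlswede and Winter \cite{Ahlswede02}, and the sign argument is the usual proof of Chebyshev's association inequality. The two lemmas combine, as their counterparts do in \cite{Tropp11}, to show that $\Pi$ nearly preserves lengths on a fixed subspace.

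\begin{theorem}[Subspace embedding]
\label{thm:embed}
If $U\in\R^{p\times r}$ has orthonormal columns, then
\[
\Pr\left(\|U^\top\Pi^\top\Pi U-I\|_2>\epsilon\right)
\le\frac1{p'}+2r\exp\left(-\frac{s\epsilon^2}{3b^2}\right)\le\frac3r.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signs} and a union bound, $\|U^\top\xi_j\|\le b$ for all $j$, except with probability $p'(rp')^{-4}\le1/p'$. Fix such a $D$ and apply Lemma~\ref{lem:sampling} to $u_j=U^\top\xi_j/b$. Here $\mu=b^{-2}$, and $M_s=m\,U^\top\Pi^\top\Pi U$ with $m=s/b^2$.

Take $\theta=2\epsilon/3$ for the event that $M_s$ has an eigenvalue above $(1+\epsilon)m$, and $\theta=-2\epsilon/3$ for the event that it has one below $(1-\epsilon)m$. Either event forces $\tr e^{\theta M_s}\ge e^{m(\theta+|\theta|\epsilon)}$. Since $e^\theta-1-\theta\le\frac34\theta^2$ for $|\theta|\le1$, Markov's inequality bounds its probability by
\[
r\exp\left(m\left(\tfrac34\theta^2-|\theta|\epsilon\right)\right)=re^{-m\epsilon^2/3}.
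\]
This proves the first inequality. The second follows from $m\epsilon^2\ge6\log r$ and $p'>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B=X\sqrt\Phi$, $K=B^\top\Omega B\succeq0$, and $S=\Pi^\top\Pi$. Let $P$ be the orthogonal projection onto the range of $B^\top$. Theorem~\ref{thm:embed}, for any $U$ whose range contains that of $P$, gives
\begin{equation}
\label{eq:event}
\|P(S-I)P\|_2\le\epsilon
\end{equation}
except with probability $3/r$. If $r<n\le p$ and $s\ge6b^2\epsilon^{-2}\log n$, it bounds the failure probability by $1/p'+2r/n^2\le3/n$. The event \eqref{eq:event} involves neither $y$ nor $V$. Assume that it occurs.

Let $w=\Phi^{-1/2}\bh$ and $\wt=\Phi^{-1/2}\bt=B^\top\alpha$. From \eqref{eq:exact}, and from $(I+\Omega BSB^\top)\alpha=\Omega y$ multiplied by $B^\top$, we get
\begin{equation}
\label{eq:systems}
(I+K)w=B^\top\Omega y=(I+KS)\wt.
\end{equation}
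Subtract $(I+K)\wt$ from both sides. Since $K=KP$ and $\wt=P\wt$,
\[
w-\wt=(I+K)^{-1}K\,P(S-I)P\,\wt.
\]
As $\|(I+K)^{-1}K\|_2\le1$, it follows that
\begin{equation}
\label{eq:close}
\|w-\wt\|\le\epsilon\|\wt\|,
\qquad\text{and hence}\qquad
(1-\epsilon)\|\wt\|\le\|w\|\le(1+\epsilon)\|\wt\|.
\end{equation}
Thus $\|w-\wt\|\le\frac{\epsilon}{1-\epsilon}\|w\|$. Multiplication by $\sqrt\Phi$ changes a ratio of norms by a factor of at most $\sqrt{\kappa(\Phi)}$, which gives the first inequality in \eqref{eq:main}. The second is immediate from \eqref{eq:eta}.
\end{proof}

The factor $\kappa(\Gamma)$ has disappeared, so the accuracy does not depend on the conditioning of the data. Because the theorem holds for all positive definite $V$ at once, $V$ may be estimated from the same sketch. The identity \eqref{eq:systems} also shows what remains true of the original estimator.

\begin{theorem}[Error of the uncorrected estimator]
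\label{thm:original}
Let $\rho=p'/s$. On the event \eqref{eq:event}, the following statements hold.
\begin{enumerate}
\item[(i)] The projection $\Phi X^\top(X\Phi X^\top)^\dagger X\bh'$ of $\bh'$ satisfies \eqref{eq:main} in place of $\bt$.
\item[(ii)] We have $\|\bh-\bh'\|\le\frac{\sqrt{(1+\epsilon)\rho\,\kappa(\Phi)}}{1-\epsilon}\,\|\bh\|$. In particular, \eqref{eq:claim} holds if $\epsilon\sqrt{\kappa(\Phi)}\,\kappa(\Gamma)\ge\sqrt\rho$.
\item[(iii)] If $p=p'$, then $\|\bh-\bh'\|\ge\left(\frac{\sqrt{(1-\epsilon)\rho/\kappa(\Phi)}}{1+\epsilon}-1\right)\|\bh\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w'=\Phi^{-1/2}\bh'=S\wt$. By \eqref{eq:systems},
\[
w'-w=(I+K)^{-1}(S-I)\wt.
\]
In each part we bound $w'$ or its error in terms of $\|\wt\|$. The stated form then follows from \eqref{eq:close} after multiplication by $\sqrt\Phi$.

For (i), the vector in question is $\sqrt\Phi\,Pw'$. The projection $P$ commutes with $K$ and fixes $w=B^\top\Omega y-Kw$, so $\|Pw'-w\|\le\|P(S-I)P\wt\|\le\epsilon\|\wt\|$.

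For (ii), \eqref{eq:rows} gives $\|S\wt\|^2\le\rho\|\Pi\wt\|^2$, and \eqref{eq:event} gives $\left|\|\Pi\wt\|^2-\|\wt\|^2\right|\le\epsilon\|\wt\|^2$. Therefore
\[
\|w'-w\|^2\le\|(S-I)\wt\|^2
\le(\rho-1)\|\Pi\wt\|^2+\left(\|\wt\|^2-\|\Pi\wt\|^2\right)
\le(1+\epsilon)\rho\,\|\wt\|^2.
\]
The comparison with \eqref{eq:eta} uses $\sqrt{1+\epsilon}\le1+\sqrt{2/3}\,\epsilon$.

For (iii), equality in \eqref{eq:rows} gives $\|w'\|^2=\rho\|\Pi\wt\|^2\ge(1-\epsilon)\rho\,\|\wt\|^2$. We conclude with $\|\bh-\bh'\|\ge\|\bh'\|-\|\bh\|$.
\end{proof}

For $\Phi=I$, fixed $\epsilon$, and $p=p'$ much larger than $s$, the relative error of $\bh'$ is thus of order $\sqrt{p/s}$ on this event whenever $\bh\ne0$. Parts (i) and (iii) are SRHT analogues of results proved for Gaussian sketches in \cite{Zhang13}.

\section{Counterexamples}
\label{sec:counter}

In this section, we show that neither correction can be omitted. Both examples have $\Phi=I$, $V=I$, $\epsilon=1/10$, $s=\lceil s_\epsilon\rceil$, $y=e_1-e_2$, and $p$ a power of two. Then $\Omega=I-\one\one^\top/n$ and $\Omega y=y$, and \eqref{eq:eta} gives $\eta<\kappa(\Gamma)/8$.

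\subsection{The estimator}

Take $n=r=4$, $p=2^{20}$, and $X=[\,I_4\ \ 0\,]$. Then $\bh=(e_1-e_2)/2$ and $\kappa(\Gamma)=2$. So \eqref{eq:claim} promises a relative error below $1/4$ with probability at least $1/4$. Here $b^2<171$, which gives $s<143{,}000<p/4$.

The vector $\bh'$ lies in the row space of $\Pi$. The rows of $\sqrt{s/p}\,\Pi$ form an orthonormal basis of this space, and their entries are $\pm p^{-1/2}$. Each therefore has an inner product of magnitude at most $p^{-1/2}$ with $\bh$. It follows that
\[
\|\bh-\bh'\|^2\ge\|\bh\|^2-\frac sp>\frac14=\frac12\|\bh\|^2.
\]
The relative error exceeds $0.7$ for every draw of $\Pi$, so Theorem~1 of \cite{Tan18} is false. The argument does not use the value of $\alpha$. It therefore applies whichever estimate of $V$ is used to compute $\bh'$.

\subsection{The failure probability}

Let $p$ be large, $n=p/2$, and $r=2$, so that $s=\Theta(\log p)$. Choose a power of two $k$ with $\sqrt s\le k<2\sqrt s$, and put $x=(e_1+\dots+e_k)/\sqrt k$. Let $X$ have the rows $x^\top,-x^\top,e_p^\top,-e_p^\top$, followed by zero rows. Then $\rank X=2$, $\Omega X=X$, $\bh=2x/3$, and $\kappa(\Gamma)=3$.

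If $\Pi x=0$, then $A^\top y=0$ and $\alpha=y$, so $\bh'=0$ and $\bt=2x$. The relative errors are $1$ and $2$, while $\eta<3/8$. It remains to show that this event is too likely.

The first $k$ columns of $W_p$ consist of $p/k$ stacked copies of $W_k$. With probability $2^{-k}$ the first $k$ signs of $D$ are positive, and then all but $p/k$ rows of $W_pD$ are orthogonal to $x$. For large $p$ we have $s\le p/2$ and $k\ge4$, so each draw avoids the exceptional rows with conditional probability at least $1-2/k\ge e^{-4/k}$. Hence
\[
\Pr(\Pi x=0)\ge2^{-k}e^{-4s/k}\ge e^{-6\sqrt s}=e^{-O(\sqrt{\log p})},
\]
which exceeds $3/n=6/p$ for large $p$. When the sketch size is chosen from a rank $r<n$, the failure probability $3/n$ is therefore false in general, even for the corrected estimator.

\section{Conclusions}
\label{sec:concl}

The fixed-effects guarantee of \cite{Tan18} does not hold as stated. It holds in a stronger form, at the same sketch size, once the coefficients are recovered through the original covariates and the failure probability is expressed through the rank parameter. The complete proof, including the analysis of the SRHT, uses only calculus, the spectral theorem, and elementary probability.

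\end{document}
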